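# The Power and Limits of Local Symmetry in Orbital Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital branching can use symmetry that appears only after variables are fixed. We determine how much this can save when nodes are pruned by the LP relaxation. Consider a packing or covering program with $\nu$ rows and columns in total and a bounded number of ones per row. If its constraint graph is planar, or excludes any fixed minor, then a suitable choice of orbits gives a tree of size $2^{O(\nu/\sqrt{\log\nu})}$. For bounded treewidth the size is $2^{O(\nu/\log\nu)}$. No symmetry is needed at the root. We prove matching lower bounds for both classes, valid for every branching rule and in the presence of orbital fixing. For orbital branching without orbital fixing, we also give a family of stable set problems, indexed by binary words, on which the logarithm of the smallest tree size is within a constant factor of a weighted grammar size of the word. On its $n$-variable members the smallest trees range from $n^{\Theta(\log n)}$ to $2^{\Theta(n/\log n)}$, while isomorphism pruning always needs $2^{\Omega(n)}$ nodes.

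**Key words.** Integer programming – symmetry – branch-and-bound – lower bounds – grammar compression

## 1. Introduction

Let $A\in\{0,1\}^{m\times n}$, let $e$ be an all-ones vector, and consider the packing and covering programs

$$\max\{e^Tx : Ax\le e,\ x\in\{0,1\}^n\},\tag{PIP}$$

$$\min\{e^Tx : Ax\ge e,\ x\in\{0,1\}^n\}.\tag{CIP}$$

The symmetry group $\mathcal G(A)$ consists of the column permutations that can be undone by a row permutation. *Orbital branching*, due to Ostrowski, Linderoth, Rossi and Smriglio [14], selects an orbit $O$ and an index $j\in O$, and branches on

$$x_j=1\quad\vee\quad\sum_{i\in O}x_i=0.\tag{1}$$

Margot's isomorphism pruning [13] works with the *global* group $\mathcal G(A)$. Orbital branching may instead take its orbits from the *local* group of the current subproblem. This is put forward in [14] as an advantage of the method, but in the experiments reported there the global group generally did better. All the test instances were highly symmetric from the start. We ask what local symmetry can achieve when there may be no global symmetry at all.

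Put $\nu=m+n$, and suppose that the rows of $A$ have boundedly many ones. We show that a tree of size $2^{O(\nu/\sqrt{\log\nu})}$ always exists if the constraint graph excludes a fixed minor, and one of size $2^{O(\nu/\log\nu)}$ if it has bounded treewidth (Theorem 1). When nodes are pruned by the LP relaxation, neither exponent can be improved by more than a constant factor. This remains true with orbital fixing, with subgroups, and with the dichotomy (1) reversed (Theorem 2).

We then turn from worst cases to single instances. With each binary word we associate a stable set problem with trivial symmetry group. For orbital branching without orbital fixing, we determine the logarithm of its smallest tree size up to a constant factor (Theorem 3). The answer is the size of the smallest grammar for the word, when a rule used $\mu$ times is charged $\log(1+\mu)$. In particular, a quasi-polynomial tree exists exactly when the word has a polylogarithmic Lempel–Ziv parse. Isomorphism pruning is exponential on every member of the family.

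Kaibel, Peinhardt and Pfetsch [11] observed that local symmetry makes orbital branching incomparable with isomorphism pruning. Methods for handling symmetry of subproblems have been developed by Gent et al. [10] and by Bendotti, Fouilhoux and Rottner [5]. The closest complexity results that we know concern resolution with symmetry rules. There, Arai and Urquhart [3], Szeider [18] and Gaevoy [9] prove exponential lower bounds and separations for particular formulas. We are not aware of earlier matching bounds for local symmetry on a structural class of programs, or of a connection with compression.

Several of our tools are borrowed. Cutting a graph into small pieces by separators goes back to Lipton and Tarjan [12], and the scarcity of types of small pieces underlies succinct graph encodings [7]. Gadgets that destroy symmetry appear in [3,18], and many disjoint odd cycles are a standard source of large trees for variable branching [4]. Our random walks are versions of the Prover–Delayer games of [15,6].

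Section 2 fixes the model. The upper bounds are proved in Section 3 and the matching lower bounds in Section 4. Section 5 relates tree size to compression and makes the comparison with isomorphism pruning. Section 6 concludes.

## 2. Preliminaries

Logarithms are to base two. The *constraint graph* $G(A)$ is the bipartite graph that joins each column to the rows in which it has a one.

At a node $a$, let $F_1^a$ be the set of variables fixed to one and $N^a$ the set of free variables. In (PIP), a column that shares a row with a column of $F_1^a$ counts as fixed to zero. The matrix $A^a$ is obtained from $A$ by keeping the columns $N^a$ and, in (CIP), deleting the rows already covered. The local group is $\mathcal G(A^a)$. *Orbital fixing* uses the orbits of the matrix obtained by imposing only the fixings $F_1^a$. It sets to zero each free variable that shares such an orbit with a variable already at zero.

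As in the experiments of [14], the optimal value $z^*$ is known in advance. A node is *fathomed* if its LP relaxation is infeasible, or has value less than $z^*+1$ in (PIP), or greater than $z^*-1$ in (CIP). A node with no free variable is always fathomed.

In an *orbital branching tree*, each internal node $a$ is split by (1) for some orbit of $\mathcal G(A^a)$, and each leaf is fathomed. Any orbit may be selected, as in [14, Algorithm 1]. The child with $x_j=1$ is the left child. We write $\operatorname{OB}(A)$ for the least number of leaves of such a tree.

We count leaves by random walks from the root. If a walk reaches every leaf with probability at least $\varepsilon$, there are at most $1/\varepsilon$ leaves. If it reaches every leaf with probability at most $\varepsilon$, there are at least $1/\varepsilon$.

We use two known facts.

**(F1)** A graph with $s$ vertices and no $K_h$ minor has a set of at most $h^{3/2}\sqrt s$ vertices whose deletion leaves components of size at most $2s/3$ [1]. In a graph of treewidth $t$, a set of at most $t+1$ vertices suffices [16].

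**(F2)** For each $h$ there is $c\ge2$ such that, up to isomorphism, at most $c^k$ graphs with at most $k$ vertices have no $K_h$ minor [2,7].

## 3. Creating Symmetry by Branching

Fixing variables breaks a sparse program into independent pieces. Small pieces come in few shapes, so many of them must be identical. Variable branching needs $2^\mu$ cases to fix one variable in each of $\mu$ identical pieces, whereas orbital branching needs $\mu+1$. This section turns that observation into a branching rule.

### 3.1. The Largest-Block Rule

A *block* at node $a$ is a component of $G(A^a)$ that contains a column. Two blocks have the same *type* if their matrices agree up to row and column permutations. Order the types by nonincreasing number of columns, breaking ties in a fixed way. A *selector* designates one column in a representative of each type.

**Algorithm 1** (Largest-Block Rule)

- **Input:** A node $a$ with a free variable, and a selector.
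- **Step 1.** Choose a block whose type comes first among the types present at $a$.
- **Step 2.** Let $j$ be a column of this block that corresponds to the designated column under an isomorphism.
- **Step 3.** Branch by (1) on $j$ and its orbit under $\mathcal G(A^a)$.

**Lemma 1.** *Apply Algorithm 1 below a node until no variable is free. For a leaf $\ell$, let $\mu_\ell(\tau)$ be the number of distinct blocks of type $\tau$ that occur on the path to $\ell$. Then $\mu_\ell(\tau)\le n$, and the number of leaves is at most*
$$\max_\ell\ \prod_\tau\bigl(1+\mu_\ell(\tau)\bigr).$$

**Proof.** A symmetry permutes the blocks and preserves their types, and any two blocks of one type can be exchanged by a symmetry. So if Step 1 chooses type $\tau$, the branching orbit meets every block of type $\tau$ and no other block. The left child replaces one block of type $\tau$ by blocks with fewer columns. The right child does this to all blocks of type $\tau$. Other blocks are unchanged.

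It follows that on any path the branchings for $\tau$ are consecutive, and all $\mu=\mu_\ell(\tau)$ blocks of this type are present when they begin. In particular $\mu\le n$.

When $r$ blocks of the chosen type remain, walk right with probability $1/(r+1)$ and left otherwise. Taking $i<\mu$ left steps and then a right step has probability
$$\frac{\mu-i+1}{\mu+1}\cdot\frac1{\mu-i+1}=\frac1{\mu+1}.$$
Taking $\mu$ left steps has the same probability. Thus $\ell$ is reached with probability $\prod_\tau(1+\mu_\ell(\tau))^{-1}$. □

### 3.2. Excluded Minors and Bounded Treewidth

**Theorem 1.** *Fix $\Delta$, $h$ and $t$, and let every row of $A$ have at most $\Delta$ ones. The following hold for both (PIP) and (CIP).*

1. *If $G(A)$ has no $K_h$ minor, then $\operatorname{OB}(A)\le2^{O(\nu/\sqrt{\log\nu})}$.*
2. *If $G(A)$ has treewidth at most $t$, then $\operatorname{OB}(A)\le2^{O(\nu/\log\nu)}$.*

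**Proof.** In the second case $G(A)$ has no $K_{t+2}$ minor, so (F2) supplies a constant $c$ in both cases. Let $k=\lfloor\log\nu/(2\log c)\rfloor$. We may assume that $\nu$ is large enough to make $k\ge1$.

Apply (F1) repeatedly to components with more than $k$ vertices, and let $Z$ be the set of all deleted vertices. For each $i\ge0$, the components that are split at a size in $\bigl((3/2)^ik,(3/2)^{i+1}k\bigr]$ are disjoint, so there are at most $\nu/((3/2)^ik)$ of them. Summing over $i$ gives $|Z|=O(\nu/\sqrt k)$ in the first case and $|Z|=O(\nu/k)$ in the second.

Let $S$ consist of the columns that lie in $Z$ or have a one in a row of $Z$. Then $|S|\le\Delta|Z|$. As long as some $j\in S$ is free, branch on $j$ and its orbit. Both children fix $x_j$, so this phase ends in at most $2^{|S|}$ nodes.

At and below these nodes, every block is a connected subgraph of $G(A)-Z$, and so has at most $k$ vertices. Its type is determined by its graph and the choice of which side holds the columns. Hence at most $2c^k\le2\sqrt\nu$ types occur. Lemma 1, with any selector, gives
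$$\operatorname{OB}(A)\le2^{\Delta|Z|}(1+\nu)^{2\sqrt\nu}.\qquad□$$

## 4. Matching Lower Bounds

In this section we show that Theorem 1 is best possible. The instances are built from cells that remain recognizable whatever is deleted around them.

### 4.1. The Instances

For an integer $\sigma\ge1$, put $\alpha=\sigma+2$. The *cell* with label $\sigma$ is the cycle on $0,1,\dots,2\alpha$ together with the chord $\{1,4\}$. Vertex $0$ is its *port*. The cell is triangle-free and has two further properties.

**(C1)** Its stability number is $\alpha$. The maximum stable sets $\{1,3,\dots,2\alpha-1\}$ and $\{2,4,\dots,2\alpha\}$ partition the non-port vertices, and the maximum stable set $\{0,2,\dots,2\alpha-2\}$ contains the port.

**(C2)** Every proper induced subgraph contains at most one cycle, and the identity is the only automorphism that fixes the port.

For (C2), note that the cell consists of three paths of different lengths between $1$ and $4$, and that the port is adjacent to $1$ but not to $4$.

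Let $B$ be a bipartite graph whose vertices carry positive integer labels. Form a graph $H$ by taking, for each vertex $v$ of $B$, a cell with the label of $v$, and joining the ports along the edges of $B$. We identify vertices of $B$ with cells. Our instance is the stable set problem on $H$, written as a (PIP) with one row per edge. By (C1), $z^*=\sum_v\alpha_v$, where $\alpha_v$ is the stability number of cell $v$.

The rows of $A^a$ with two ones are the edges of $H[N^a]$. Hence the local group is a subgroup of $\operatorname{Aut}(H[N^a])$.

A cell is *intact* in $U\subseteq V(H)$ if it is contained in $U$. Let $B_U$ be the subgraph of $B$ induced by the intact cells. At a node $a$, intact means intact in $N^a$, and the other cells are *damaged*.

**Lemma 2.** *An isomorphism from $H[U]$ to $H[U']$ maps intact cells to intact cells, and induces a label-preserving isomorphism from $B_U$ to $B_{U'}$. If a cell is not isolated in $B_U$, its port is mapped to a port. If such a cell is mapped to itself, it is fixed pointwise.*

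**Proof.** Every 2-connected subgraph of $H$ lies in one cell or consists of ports, and in the latter case it is bipartite. By (C2), the intact cells are therefore exactly the maximal 2-connected subgraphs of $H[U]$ that are neither bipartite nor cycles. The size of a cell determines its label, and two cells are adjacent in $B$ exactly when an edge joins them. In a non-isolated intact cell, the port is the only vertex adjacent to another intact cell. The last claim now follows from (C2). □

Call the labelling of $B$ *$k$-rigid* if, for every connected set $K$ of $k$ vertices, the inclusion is the only injective label-preserving homomorphism from $B[K]$ to $B$.

**Lemma 3.** *Let $B$ have $p\ge4$ vertices and maximum degree at most four, and let $k=\lceil\log p\rceil$. Then $B$ has a $k$-rigid labelling with labels at most $q=17\cdot2^{12}$.*

**Proof.** Colour $B$ greedily with 17 colours so that vertices at distance one or two get different colours. Let the label of $v$ encode its colour and an independent, uniformly random value $\xi(v)\in\{1,\dots,2^{12}\}$.

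Let $K$ be a connected $k$-set. The neighbours of any vertex have distinct colours, so a colour-preserving homomorphism $\varphi:B[K]\to B$ is determined by the image of any one vertex. There are thus at most $p$ of them, and only the inclusion has a fixed point.

If $\varphi$ is injective and has no fixed point, the $k$ arcs $(v,\varphi(v))$ form disjoint paths and cycles of length at least two. They contain a forest with at least $k/2$ edges, so $\varphi$ preserves $\xi$ with probability at most $2^{-6k}$.

Each connected $k$-set is the vertex set of a walk of length $2(k-1)$, so there are at most $p\,4^{2(k-1)}$ such sets. The labelling fails with probability at most $p^2\,2^{4k-4}\,2^{-6k}\le1/16$. □

### 4.2. A Lower Bound That Allows Orbital Fixing

We prove the lower bound in a more generous model. Call a free variable *movable* at $a$ if it is moved by an automorphism of $H[U]$ for some $U\supseteq N^a$. An *extended tree* has fathomed leaves and may use two operations.

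- **(E1)** Fix a movable variable to zero. No justification is required, and no new node is counted.
- **(E2)** Choose a set $O$ that is a single free variable or consists of movable variables, and choose $j\in O$. Branch by (1), or by the reversed dichotomy "$x_j=0$, or $x_i=1$ for all $i\in O$".

This model includes variable branching, and orbital branching with the local group, the global group, or any of their subgroups. It also includes orbital fixing to zero, for which $U$ is the set of vertices neither in nor adjacent to $F_1^a$.

**Theorem 2.** *For every sufficiently large square $p$ there are triangle-free graphs $H_1$ and $H_2$ with $\Theta(p)$ vertices, maximum degree at most six and no nontrivial automorphism, such that:*

1. *$H_1$ is planar, and every extended tree for $H_1$ has $2^{\Omega(p/\sqrt{\log p})}$ leaves;*
2. *$H_2$ has treewidth two, and every extended tree for $H_2$ has $2^{\Omega(p/\log p)}$ leaves.*

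**Proof.** Let $B$ be the $\sqrt p\times\sqrt p$ grid for $H_1$ and the path on $p$ vertices for $H_2$, labelled as in Lemma 3. The claims about size, degree, triangles, planarity and treewidth are immediate.

Put $\rho=\sqrt k$ for the grid and $\rho=k$ for the path. If $K\subseteq V(B)$ has fewer than $k$ vertices, and $\partial K$ is the set of edges leaving it, then
$$|K|\le\rho\,|\partial K|.\tag{2}$$
This is clear for the path. In the grid, $K$ meets at least $\sqrt{|K|}$ rows or at least that many columns. Each of them contains an edge of $\partial K$, because $k\le\sqrt p$.

Call a cell *safe* at $a$ if it lies in a component of $B_{N^a}$ with at least $k$ vertices. A safe cell belongs to a connected $k$-set of cells that are intact in every $U\supseteq N^a$. By Lemma 2 and $k$-rigidity, no vertex of a safe cell is movable. At the root all cells are safe, so $H$ has no nontrivial automorphism.

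Now walk down an extended tree. If the branching set is a single variable in a safe cell, toss a fair coin. Otherwise the branching set avoids all safe cells, and we take the child that only fixes variables to zero. Along this walk the set of variables at one is always stable.

Suppose that the walk ends at a leaf $\ell$ after $f$ tosses. Let $D$ be the set of damaged cells that were safe immediately before they were damaged. Only a toss can add cells to $D$, and it adds at most five. Thus $|D|\le5f$.

Let $K$ be a component of $B-D$ with at least $k$ vertices. Then no cell of $K$ is damaged. Indeed, just before the first damage to $K$, all of $K$ would have been intact and hence safe, which would put a cell of $K$ in $D$. By (2), the smaller components of $B-D$ contain at most $4\rho|D|$ cells in total. So the number $d$ of damaged cells at $\ell$ satisfies
$$d\le(1+4\rho)|D|\le25\rho f.$$

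Set $x=1/2$ on the intact cells, $x=1$ on $F_1^\ell$, and $x=0$ elsewhere. This point is feasible for the LP at $\ell$. An intact cell $v$ contributes $\alpha_v+1/2\le q+3$, so the value of the point is at least
$$z^*+p/2-(q+3)d.$$
Since $\ell$ is fathomed, $(q+3)d>p/2-1\ge p/4$. Therefore
$$f\ge\frac{p}{100(q+3)\rho}.$$
The leaf is reached with probability $2^{-f}$, and both bounds follow. □

Here $G(A)$ is a subdivision of $H$, so it is planar in the first case and has treewidth two in the second. Also $\nu=\Theta(p)$. Both exponents in Theorem 1 are therefore optimal.

Clique inequalities add nothing on these instances, since the graphs are triangle-free. Reduced cost fixing and strong branching fixing do not affect the bounds either. Each such fixing is a branching with one fathomed child, and recording them as branchings enlarges a tree by a factor $O(n)$.

## 5. Tree Size and Compression

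The instances of Theorem 2 are hard because no large piece occurs twice. In this section we show that, along a path, the amount of repetition determines the size of the best tree.

### 5.1. Parse Trees

Let $w$ be a word of length $L\ge2$. A *parse tree* of $w$ is an ordered tree whose internal nodes have two children and whose leaves read $w$. Each node *spells* the word below it. Let $\mu_T(u)$ be the number of internal nodes of $T$ that spell $u$, and define
$$g(w)=\min_T\bigl|\{u:\mu_T(u)>0\}\bigr|,\qquad\kappa(w)=\min_T\sum_u\log\bigl(1+\mu_T(u)\bigr).$$
The number $g(w)$ is the usual grammar size: the least number of binary rules in a grammar that generates only $w$ [8,17]. A parse tree is *consistent* if nodes that spell the same word split it in the same place.

**Lemma 4.**

1. *The minimum defining $\kappa(w)$ is attained by a consistent tree.*
2. *Deleting all occurrences of some letters, leaving a word of length at least two, does not increase $\kappa$.*
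3. $\max\{g(w),\ \tfrac15\log^2L\}\le\kappa(w)\le g(w)\log L$.

**Proof.** (1) Let $T$ attain the minimum. For each word $u$ with $\mu_T(u)>0$, independently pick a uniformly random node spelling $u$ and adopt its split. Expanding $w$ by these splits gives a random consistent tree $T'$.

Let $c(u,v)\in\{0,1,2\}$ count the parts equal to $v$ in the split chosen for $u$. For $v\ne w$ of length at least two,
$$\mu_{T'}(v)=\sum_u\mu_{T'}(u)\,c(u,v).$$
The number $\mu_{T'}(u)$ depends only on choices for words longer than $u$, so it is independent of $c(u,v)$. Moreover, $\mu_T(u)\,\mathbb E\,c(u,v)$ is the number of nodes of $T$ that spell $v$ and whose parent spells $u$. Downward induction on length gives $\mathbb E\,\mu_{T'}(v)=\mu_T(v)$. By concavity of the logarithm, some outcome $T'$ is at least as good as $T$.

(2) Delete the corresponding leaves and all empty subtrees, and suppress nodes with one child. The word spelled by a surviving internal node is determined by the word it spelled before. Now use
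$$\log(1+x+y)\le\log(1+x)+\log(1+y)\qquad(x,y\ge0).\tag{3}$$

(3) Each nonzero term in the definition of $\kappa$ lies between $1$ and $\log L$, which gives both bounds involving $g$.

For the remaining bound, start with $w$ as a single piece and carry out the splits of a parse tree word by word, longest words first. If there are $P$ pieces when the turn of $u$ comes, then $\mu=\mu_T(u)\le P$, and afterwards there are $P+\mu$ pieces. We have
$$\log^2(P+\mu)-\log^2P\le\frac{\mu}{P\ln2}\log(2P^2)\le\frac3{\ln2}\cdot\frac\mu P\log(1+P)\le5\log(1+\mu),$$
where the last step uses concavity. The left sides sum to $\log^2L$. □

### 5.2. The Smallest Tree for Every Word

For $w\in\{1,2\}^L$, insert the marker $345$ between consecutive letters:
$$w^\#=w_1\,345\,w_2\,345\cdots345\,w_L.$$
Let $H_w$ be the graph of Section 4.1 for the path with $4L-3$ vertices labelled by $w^\#$, and let $A_w$ be its constraint matrix. It has $n=\Theta(L)$ columns.

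Every factor of $w^\#$ of length two is one of $13,23,34,45,51,52$, and none of these is the reverse of another. So the isomorphisms of Lemma 2 preserve the left-to-right order of adjacent cells.

**Theorem 3.** *There are constants $c_1,c_2>0$ such that, for every binary word $w$ of length at least two,*
$$2^{c_1\kappa(w)}\le\operatorname{OB}(A_w)\le2^{c_2\kappa(w)}.$$
*The lower bound also holds if the set $O$ in (1) may be any nonempty subset of an orbit of $\operatorname{Aut}(H_w[N^a])$.*

The upper bound turns a parse tree into a selector. The lower bound extracts parse trees from an arbitrary branching tree.

**Proof of the upper bound.** Let $T$ be a consistent tree attaining $\kappa(w)$. For $1\le i<L$, let $s_i$ be the port of the cell labelled 4 between $w_i$ and $w_{i+1}$. Fixing $s_i$ to zero removes that port. Fixing it to one also removes the ports of the adjacent cells labelled 3 and 5. Either fixing cuts the chain.

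A *segment* spelling $w_i\cdots w_{i'}$ is the block that contains the cells of these letters when just $s_{i-1}$ and $s_{i'}$, if they exist, have been fixed. It is *long* if $i<i'$. Each end of a segment is in one of three states: cut by a zero, cut by a one, or an end of $w$. So the segments spelling a given word have at most nine types. Conversely, by Lemma 2, isomorphic long segments spell the same word, and any isomorphism between them matches their ports $s_i$ in order.

For a long segment spelling a word $u$ with $\mu_T(u)>0$, let the selector designate the port $s_i$ at which $T$ splits $u$. On other types the selector is arbitrary. Run Algorithm 1.

When a long segment is chosen, the branching orbit consists of the designated port in each segment of that type. A segment whose designated port is fixed is replaced by the two segments prescribed by $T$ and by fragments of single cells. By induction, the long segments on any root-to-leaf path correspond one-to-one to the internal nodes of $T$. Every other block lies within three consecutive cells, so these blocks have $O(1)$ types, none of which is the type of a long segment. Lemma 1 gives
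$$\operatorname{OB}(A_w)\le(1+n)^{O(1)}\prod_u\bigl(1+\mu_T(u)\bigr)^9=2^{9\kappa(w)+O(\log L)}.$$
By Lemma 4(3), the exponent is $O(\kappa(w))$. □

**Proof of the lower bound.** Fix a tree, and write $H=H_w$. A *run* at node $a$ is a maximal interval of at least two intact cells. It spells a factor of $w^\#$. Call the cells of the runs *active*, and let $I$ be the set of their vertices.

By Lemma 2, an automorphism of $H[N^a]$ maps each run to a run with the same word. If it maps a run to itself, it fixes that run pointwise. So the branching set $O$ at $a$ is of one of two kinds:

- **(i)** $O$ is disjoint from $I$;
- **(ii)** $O$ lies in the runs spelling one word $u$, and has at most one vertex in each.

*Step 1: an invariant.* Let $R$ be the set of free vertices neither in nor adjacent to $I$. Call $a$ *good* if $H[R]$ has a stable set $Y$ with
$$|F_1^a|+|Y|=\sum_{v\text{ not active}}\alpha_v.$$
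The root is good. At a good node, the point that equals $1$ on $F_1^a\cup Y$, equals $1/2$ on $I$, and vanishes elsewhere is LP-feasible. Its value exceeds $z^*$ by half the number of active cells. Hence a good node with a run is not fathomed.

In case (i), a good node has a good child with the same runs. If $Y\cap O=\emptyset$, take the right child. Otherwise, apply an automorphism of $H[N^a]$ that maps an element of $Y\cap O$ to the branching variable $j$. It preserves $I$ and $R$, so we may assume that $j\in Y$. Then $j$ has no neighbour in $I$, and the left child is good with witness $Y\setminus\{j\}$.

In case (ii), both children of a good node are good. To see this, we use (C1) to extend $Y$ by a maximum stable set of each cell that ceases to be active.

- For the right child, each cell contains at most one vertex of $O$. Choose a set that avoids this vertex and the port.
- For the left child, choose in the cell of $j$ a set that contains $j$, and that avoids the port unless $j$ is the port. Choose port-free sets in the other cells. Then omit $j$, which joins the variables at one.

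The added vertices are free in the child and have no neighbours outside their own cells. The old set $Y$ has no neighbour in $I$, so it stays free and the union is stable. This union is the required witness.

*Step 2: the walk.* In case (i), move to a good child with the same runs. In case (ii), let $r$ be the current number of runs spelling $u$, and go right with probability $1/(r+1)$. The walk stays among good nodes, so it ends at a leaf with no runs.

Fix a path that the walk can take. Let $M(u)$ be the number of distinct runs spelling $u$ that occur on it, and put
$$W=\sum_u\log\bigl(1+M(u)\bigr).$$

A step of kind (ii) for $u$ destroys $s$ runs spelling $u$ and no other run. Here $s=1$ for the left child and $s=|O|\le r$ for the right child. Let $M'\ge r$ count the runs spelling $u$ that are not yet destroyed before this step, including those created later on the path. In either direction, the step has probability at most
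$$\frac{r+1-s}{r+1}\le\frac{M'+1-s}{M'+1}.$$
Over all steps for $u$, these bounds telescope to $1/(1+M(u))$. So the path has probability at most $2^{-W}$. It remains to show that $\kappa(w)=O(W)$.

*Step 3: a parse tree.* A run is destroyed by damaging between one and three consecutive cells. This writes its word as $u=u'zu''$ with $1\le|z|\le3$. Each of $u'$ and $u''$ has length at most one or is the word of a new run.

Parse $u$ by appending the letters of $z$ to $u'$ one at a time and then appending $u''$, ignoring empty words. Doing this for all runs on the path gives a parse tree of $w^\#$. Its internal nodes are the runs themselves and auxiliary nodes spelling words $u'y$, where $y$ is a nonempty prefix of $z$.

There are at most $5+25+125=155$ possibilities for $y$. For $|u'|\ge2$, a pair $(u',y)$ accounts for at most $M(u')$ auxiliary nodes, since each run is created only once. The auxiliary nodes with $|u'|\le1$ spell $O(1)$ different words, each fewer than $4L$ times. By (3) and Lemma 4(2),
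$$\kappa(w)\le\kappa(w^\#)\le156\,W+O(\log L).$$

Finally, destroying a run makes at most five cells inactive, so
$$\sum_uM(u)\ge(4L-3)/5\ge L/2.\tag{4}$$
By (3), $W\ge\log(1+L/2)$. This absorbs the term $O(\log L)$ and completes the proof. □

### 5.3. Comparison to Isomorphism Pruning

Let $\operatorname{lz}(w)$ be the number of phrases in the Lempel–Ziv (LZ77) parse of $w$ without self-references. It is known that $\operatorname{lz}(w)=O(g(w))$ and $g(w)=O(\operatorname{lz}(w)\log L)$ [8,17].

**Corollary 1.** *Let $w$ be a binary word of length $L\ge2$.*

1. *The group $\mathcal G(A_w)$ is trivial. Variable branching, isomorphism pruning and orbital branching with the global group all need at least $2^{L/2}$ leaves.*
2. *$\operatorname{OB}(A_w)\ge L^{\Omega(\log L)}$, and $\operatorname{OB}(A_w)=L^{\Theta(\log L)}$ whenever $g(w)=O(\log L)$.*
3. *$\Omega(\operatorname{lz}(w))\le\log\operatorname{OB}(A_w)\le O(\operatorname{lz}(w)\log^2L)$.*
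4. *For all but a vanishing fraction of the words of length $L$, $\operatorname{OB}(A_w)=2^{\Theta(L/\log L)}$.*

**Proof.** At the root the whole graph is one run, so the group is trivial and the three methods in (1) coincide. Repeat the walk above on a variable-branching tree, using a fair coin in case (ii). Each toss destroys exactly one run. By (4), every path of the walk has at least $L/2$ tosses, which proves (1).

Parts (2) and (3) follow from Theorem 3 and Lemma 4(3).

For (4), at most $(s+2)^{2s}$ words have a grammar with at most $s$ binary rules. Hence almost all words have $g(w)\ge L/(3\log L)$, and Theorem 3 gives the lower bound. Theorem 1(2) gives the upper bound. □

*Example 1.* The Fibonacci words $f_1=1$, $f_2=12$, $f_i=f_{i-1}f_{i-2}$ have grammars with $O(\log L)$ rules. Their instances have no symmetry, and isomorphism pruning needs $2^{\Omega(n)}$ nodes on them. Orbital branching cuts all copies of $f_i$, then all copies of $f_{i-1}$, and so on. Each round multiplies the number of subproblems by a polynomial in $n$. The resulting size $n^{O(\log n)}$ is optimal up to the constant in the exponent.

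### 5.4. General Staircase Programs

The cells were needed for the lower bound, and to control the full local group. If orbits of subgroups may be used, the upper bound holds for any staircase program built from a fixed set of stages.

**Theorem 4.** *For each letter $\sigma$ of an alphabet, let $(P_\sigma\ Q_\sigma)$ be a 0/1 matrix whose two parts have $b$ columns each. For a word $w$ of length $L\ge2$, consider the packing or covering program with variable groups $y_0,\dots,y_L\in\{0,1\}^b$ and left-hand sides $P_{w_i}y_{i-1}+Q_{w_i}y_i$, $1\le i\le L$. Orbital branching with subgroups of the local groups solves it with at most $4^b\,2^{b8^b\kappa(w)}$ leaves.*

**Proof.** First fix $y_0$ and $y_L$ by variable branching. Take a consistent tree $T$ attaining $\kappa(w)$, and treat its words in order of nonincreasing length.

When $u$ is treated, each node spelling $u$ covers an interval of stages. The two end groups of this interval are fixed, and no variable inside it has been branched on. We fix the group at the split point of every such interval, one of the $b$ coordinates at a time.

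The subproblem on an interval is determined by $u$ and by at most $3b$ assigned values, those in its end groups and its split group. So the intervals fall into at most $8^b$ classes, and permuting the members of a class is a local symmetry. As in Lemma 1, fixing one coordinate throughout a class multiplies the number of subproblems by at most $1+\mu_T(u)$. Thus $u$ contributes a factor of at most $(1+\mu_T(u))^{b8^b}$. After the last word, all variables are fixed. □

## 6. Conclusions

Local symmetry alone gives subexponential trees for all packing and covering programs with bounded row sums and a planar or bounded-treewidth constraint graph. In the worst case it divides the exponent by $\Theta(\sqrt{\log\nu})$ and $\Theta(\log\nu)$ respectively, and neither a better choice of orbits nor orbital fixing can do more. The gain comes from first branching where there may be no symmetry, in order to create some. A rule that abandons orbital branching once all orbits are small, as the implementation in [14] does, forfeits this gain on the instances $A_w$.

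Our lower bounds concern a single tree pruned by the LP relaxation. They do not apply to solvers that treat blocks separately or add odd-cycle inequalities; the latter solve our instances at the root. The constants are large, and we make no computational claim. Unlike Theorem 2, Theorem 3 does not cover orbital fixing, which can copy zeros from one block to an isomorphic block created later. Whether this permits polynomial trees for highly compressible words remains open.
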